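# The Price of a Hidden Cutoff: Tight Bounds for Multi-Label Learning from Relevance Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing labels is easier than annotating them, but an ordering does not show where the relevant labels end. Xie and Huang [2021] studied the unnormalized ranking loss under such supervision, assuming that each tied pair is ordered by a fair coin. We determine how far learning extends to other metrics when the number of comparisons per instance is unlimited and label sets may be empty. Under fairness alone, a ranking metric has an unbiased estimator only if it is affine in the labels, up to a term that ignores the prediction. If ties are broken exchangeably, every ranking metric has one, and we find the price up to constants. For at most $s$ relevant labels, $[0,1]$-valued metrics of sensitivity at most $\Lambda\in\{1,\dots,s\}$, and classes of $2^d$ rankers, the worst-case minimax excess risk from $n$ examples is
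$$\Theta\Big(\min\Big\{1,\ \Lambda\sqrt{d\ln(es/\Lambda)/n}\Big\}\Big),$$
whereas exact labels give $O(\sqrt{d/n})$. The lower bound uses specially constructed metrics. Normalized ranking loss, coverage and average precision pay only a constant factor.

## 1 Introduction

In multi-label learning, an instance has a set of relevant labels among $q$ candidates. A predictor usually ranks the candidates and is judged by a metric such as ranking loss, coverage or average precision [Zhang and Zhou, 2014]. Evaluating these metrics requires the relevant set, which is expensive to collect.

Xie and Huang [2021] proposed learning from *pairwise relevance ordering* (PRO), in which an annotator says which of two labels is more relevant. Two relevant labels, or two irrelevant ones, are *tied*, and the analysis assumes that a tied pair is ordered at random. Their theory concerns the unnormalized ranking loss, which is a sum over pairs, so that ties can cancel one pair at a time. Their experiments also use metrics with no such decomposition.

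This paper asks which metrics can be learned from PRO, and from how many examples, even if all pairs are compared. The obstacle is the cutoff. An annotator who answers transitively supplies a list with the relevant labels on top, and further comparisons cannot reveal how many they are. Our results are as follows.

- **The assumption of Xie and Huang is not enough for nonlinear metrics.** With only that assumption, and empty label sets allowed, unbiased estimation is possible exactly for affine metrics. For even $q\ge20$, every learner has constant worst-case excess risk in normalized ranking loss, coverage, average precision and Hamming loss (Theorem 1).
- **Exchangeable ties are enough for every ranking metric.** We give an explicit unbiased estimator that uses $O(q\log q)$ adaptive comparisons. For label sets of size at most $s$ and sensitivity $\Lambda$, its variance is $O(\Lambda^2\ln(es/\Lambda))$, independently of $q$ (Theorem 2).
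- **This price is unavoidable in the worst case.** For finite classes we prove matching upper and lower bounds on the excess risk, for all $1\le\Lambda\le s<q$ (Theorems 3 and 4). The hidden cutoff multiplies the worst-case sample size by $\Theta(s^2)$ for general bounded metrics and by $\Theta(\ln(es))$ at constant sensitivity.
- **The standard ranking metrics avoid it.** With exchangeable ties, normalized ranking loss, coverage and average precision have unbiased estimators of constant variance (Theorem 5).

## 2 Related Works

Consistency with exact labels was studied by Gao and Zhou [2013] and Dembczyński et al. [2012]. Fürnkranz et al. [2008] observed that a label ranking lacks a zero point and added a calibration label to supply one. Wang et al. [2025] treat Hamming and ranking loss under candidate or complementary labels. For PRO itself, we know of no published lower bound and no published estimator for general ranking metrics.

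A standard route to unbiased losses is to invert the supervision channel [Natarajan et al., 2013, van Rooyen and Williamson, 2018]. Our channel is not invertible. Up to scaling, its matrix is the incidence matrix between orderings and their initial segments, which also defines the approval-voting polytope [Doignon and Regenwetter, 1997]. The existence of our estimators can be deduced from the rank of that matrix. Their variance and its optimality are the contribution here.

Recent work on heterogeneous preferences asks what can be recovered from few comparisons per respondent [Aiyer and Shao, 2026, Ge et al., 2026]. In our problem information is missing even after all comparisons. A one-dimensional relative is multiplicative censoring [Vardi, 1989], since the position of a relevant label is uniform up to the unobserved cutoff.

Several tools come from elsewhere. Sorting with possibly intransitive preferences was used by Ailon and Mohri [2008]. Lemma 2 is a forward–backward martingale decomposition in the spirit of Lyons and Zheng [1988]. The operator in Lemma 3 adapts the Shapley value [Shapley, 1953]. The learning bounds use median-of-means [Lugosi and Mendelson, 2019] and Assouad's method [Tsybakov, 2009].

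## 3 Preliminaries

An example is a pair $(x,Y)$ with $Y\subseteq[q]$. Throughout, $|Y|\le s$ for a known integer $1\le s\le q-1$, and $Y$ may be empty. Write $y_j=\mathbb 1[j\in Y]$. We abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ by $S+a$ and $S-a$.

A prediction is a permutation $\pi$, where $\pi(j)$ is the position of label $j$. A **ranking metric** is a loss $L(\pi,Y)\in[0,1]$ that depends only on the set of positions $\pi(Y)$. A ranker $f$ maps instances to permutations and has risk $R(f)=\mathbb E L(f(x),Y)$.

For $|Y|=m\ge1$, normalized ranking loss, coverage and average precision are
$$\mathrm{RL}=\frac{|\{(j,k)\in Y\times Y^c:\pi(j)>\pi(k)\}|}{m(q-m)},\qquad \mathrm{CV}=\frac{\max_{j\in Y}\pi(j)-1}{q-1},$$
$$\mathrm{AP}=\frac1m\sum_{j\in Y}\frac{|\{i\in Y:\pi(i)\le\pi(j)\}|}{\pi(j)}.$$
The losses $\mathrm{RL}$, $\mathrm{CV}$ and $1-\mathrm{AP}$ are set to zero when $Y=\emptyset$. The Hamming loss $|\hat Y\triangle Y|/q$ evaluates a predicted set, so it is not a ranking metric.

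A metric has **sensitivity** at most $\Lambda$ if, for all $\pi$ and $Y$,
$$\sum_{a\in Y}|L(\pi,Y)-L(\pi,Y-a)|\le\Lambda. \tag{1}$$
Every metric has sensitivity at most $s$. Coverage, reciprocal rank and precision at $k$ have sensitivity at most 1. We take $\Lambda$ to be an integer in $[1,s]$ and put
$$V=\Lambda^2\ln(es/\Lambda),\qquad\text{so that } 1\le V\le s^2. \tag{2}$$

For a set function $g$, let $\bar g_m$ be its average over sets of size $m$. When $g=L(\pi,\cdot)$, this average does not depend on $\pi$.

## 4 Learning General Metrics with PRO

We first describe the annotators and then construct the estimator. Proofs omitted from Sections 4–6 are in the supplementary material.

### 4.1 The Annotation Model

Given $(x,Y)$, an annotator draws answers $o_{jk}=-o_{kj}\in\{\pm1\}$ for all $j\ne k$, with $o_{jk}=1$ whenever $j\in Y$ and $k\notin Y$. The learner receives $n$ independent copies of $(x,o)$ and does not know the annotator. Since it sees every answer, our lower bounds apply to every way of selecting pairs.

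Conditionally on $(x,Y)$, an annotator is

- **fair** if every tied pair has $\mathbb E o_{jk}=0$;
- **exchangeable** if the law of $o$ is invariant under all permutations of the labels that preserve $Y$;
- **uniform** if it answers according to a uniformly random list that starts with the elements of $Y$.

Each condition implies the preceding one. Fairness is our reading of the assumption in the proof of Lemma 1 of Xie and Huang. It gives
$$\mathbb E[o_{jk}\mid x,Y]=y_j-y_k. \tag{3}$$
Tossing an independent coin for each tied pair is exchangeable.

An estimator $\tilde L(\pi,o)$, possibly randomized, is **unbiased** if
$$\mathbb E[\tilde L(\pi,o)\mid x,Y]=L(\pi,Y)-c(Y)$$
for some $c$ that does not depend on $\pi$. The offset $c$ does not affect comparisons between rankers.

**Theorem 1.**

*(a) A ranking metric has an estimator that is unbiased for all fair annotators if and only if $L(\pi,Y)-L(\pi',Y)$ is an affine function of $(y_1,\dots,y_q)$ for all $\pi,\pi'$.*

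*(b) Let $q\ge20$ be even and $s=q-1$. Fix one of $\mathrm{RL}$, $\mathrm{CV}$, $1-\mathrm{AP}$ and Hamming loss. For every learner and every $n$, there are a distribution and a fair, transitive annotator for which the expected risk exceeds the Bayes risk by at least $1/40$. For Hamming loss, the excess is at least $1/2-1/q$ even with the uniform annotator.*

The unnormalized ranking loss satisfies the condition in (a). Going further requires an assumption on how ties are broken jointly. The next lemma shows that the uniform annotator is the least informative exchangeable one.

**Lemma 1.** *Shuffle the labels and merge-sort them using the answers of an exchangeable annotator. This takes at most $q\lceil\log_2q\rceil$ comparisons. Given $(x,Y)$, the output $\sigma=(\sigma_1,\dots,\sigma_q)$ is uniform among the lists that start with the elements of $Y$.*

From now on $\sigma$ is such a list, and $S_m=\{\sigma_1,\dots,\sigma_m\}$. One of the sets $S_m$ equals $Y$, but we do not know which.

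### 4.2 The Proposed Estimator

Fix a set function $g$. For $1\le m\le s$ and $|U|=m$, define
$$h_m(U)=\frac1m\sum_{a\in U}\big(g(U)-g(U-a)\big).$$
Its average over $m$-sets is $\bar h_m=\bar g_m-\bar g_{m-1}$. We seek functions $D_m(S,a)$, for $|S|=m-1$ and $a\notin S$, such that for all $S$ and $U$,
$$\mathbb E_{a\notin S}\,D_m(S,a)=0,\qquad \mathbb E_{a\in U}\,D_m(U-a,a)=h_m(U)-\bar h_m. \tag{4}$$
Subscripted expectations are uniform averages. The first condition makes positions after the cutoff contribute nothing on average. The second makes the remaining positions add up to $g(Y)-\bar g_{|Y|}$.

**Lemma 2.** *Assume (4). Put $D_m=D_m(S_{m-1},\sigma_m)$, $\Delta_m=g(S_m)-g(S_{m-1})-\bar h_m$ and $H=\sum_{m=1}^sD_m$. Conditionally on $Y$,*
$$\mathbb EH=g(Y)-\bar g_{|Y|},\qquad \operatorname{Var}H=\sum_{m\le|Y|}\mathbb E(D_m-\Delta_m)^2+\sum_{|Y|<m\le s}\mathbb ED_m^2.$$

It remains to solve (4) with small variance under both averages. Let $h$ be a function on $m$-sets, where $1\le m<q$. For $|T|\le m$, let $G(T)$ be the average of $h$ over the $m$-sets containing $T$. Define
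$$\Phi_h(S,a)=\sum_{r=1}^m\frac{q-m}{q-r+1}\ \mathbb E_{T\subseteq S,\,|T|=r-1}\ \mathbb E_{b\notin S+a}\big[G(T+a)-G(T+b)\big]. \tag{5}$$

**Lemma 3.** *Suppose $h$ takes values in an interval of length $\omega$ and has average $\bar h$.*

*(i) For every $(m-1)$-set $S$ and uniform $a\notin S$, $\Phi_h(S,a)$ has mean zero and variance at most $m\omega^2$.*

*(ii) For every $m$-set $U$ and uniform $a\in U$, $\Phi_h(U-a,a)$ has mean $h(U)-\bar h$ and variance at most $4m\omega^2$.*

Although (5) has $m$ terms of size up to $\omega$, its standard deviation is only $O(\omega\sqrt m)$, whichever set we condition on. This gives the following theorem.

**Theorem 2.** *Let $L$ be a ranking metric of sensitivity at most $\Lambda$, and form $h_m$ from $g=L(\pi,\cdot)$. For every exchangeable annotator, the estimator*
$$\tilde L(\pi,\sigma)=\sum_{m=1}^s\Phi_{h_m}(S_{m-1},\sigma_m) \tag{6}$$
*has conditional mean $L(\pi,Y)-\bar g_{|Y|}$ and conditional variance at most $25V$, given $(x,Y)$.*

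*Proof.* Lemma 3 verifies (4), so Lemma 2 gives the mean. Let $\lambda_m=\min\{1,\Lambda/m\}$. By (1), $|h_m|\le\lambda_m$, so we may take $\omega=2\lambda_m$.

For $m>|Y|$, the label $\sigma_m$ is uniform outside $S_{m-1}$. Lemma 3(i) gives $\mathbb ED_m^2\le4m\lambda_m^2$.

For $m\le|Y|$, condition on $S_m$. Then $\sigma_m$ is uniform in $S_m$, and $D_m$ and $\Delta_m$ have the same mean. By Lemma 3(ii), $D_m$ has standard deviation at most $4\lambda_m\sqrt m$. Since $g\in[0,1]$ and $m\lambda_m\ge1$,
$$\operatorname{Var}(\Delta_m\mid S_m)\le\mathbb E\big[\,|g(S_m)-g(S_{m-1})|\ \big|\ S_m\big]\le\lambda_m\le m\lambda_m^2.$$
Hence $\mathbb E(D_m-\Delta_m)^2\le25m\lambda_m^2$. Finally,
$$\sum_{m=1}^sm\lambda_m^2\le\frac{\Lambda(\Lambda+1)}2+\Lambda^2\ln\frac s\Lambda\le V.\qquad\square$$

The averages in (5) need not be computed exactly. For each $(m,r)$, independently draw one $T$, one $b$, and one $m$-set for each of the two values of $G$. This preserves the mean and adds at most $\sum_m m(2\lambda_m)^2\le4V$ to the variance. It takes $O(s^3)$ evaluations of $L$.

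## 5 Theoretical Analysis

We now bound the excess risk and show that no learner can do better in the worst case. Let $d,n\ge1$ be integers. For a class $\mathcal F$ of at most $2^d$ rankers, write
$$\mathcal E(\hat f)=\mathbb ER(\hat f)-\min_{f\in\mathcal F}R(f).$$

**Lemma 4.** *If an unbiased estimator has conditional second moment at most $v$, where $v\ge1$, then some learner with outputs in $\mathcal F$ has $\mathcal E(\hat f)\le12\sqrt{6vd/n}$.*

Theorem 2 supplies $v=26V$, which yields the upper bound.

**Theorem 3.** *For every ranking metric of sensitivity at most $\Lambda$ and every class of at most $2^d$ rankers, there is a learner such that, for all distributions with $|Y|\le s$ and all exchangeable annotators,*
$$\mathcal E(\hat f)\le\min\big\{1,\ 150\sqrt{Vd/n}\big\}.$$

For the lower bound, we start from a label distribution under which $\sigma$ is a uniformly random permutation. We perturb it with signs that alternate about $\Lambda$ times as $|Y|$ doubles. The metric detects these signs, while their effects on $\sigma$ almost cancel. Spreading the perturbation over many scales of $|Y|$ hides it further and produces the logarithm.

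**Lemma 5.** *For all integers $1\le\Lambda\le s<q$, there are a ranking metric of sensitivity at most $\Lambda$ and distributions $\mu_\theta$, $\theta\in[-1,1]$, on sets of size at most $s$ with the following properties.*

*(i) $\mathbb E_{\mu_\theta}L(\pi,Y)=c_0+\theta\Psi(\pi)$ for a constant $c_0$ and a function $\Psi$ with $\max\Psi-\min\Psi\ge1/576$.*

*(ii) Under the uniform annotator, the law $P_\theta$ of $\sigma$ satisfies $\chi^2(P_\theta\|P_0)\le128\,\theta^2/V$.*

*The metric is monotone: exchanging a relevant label with an irrelevant label ranked above it never increases the loss.*

**Theorem 4.** *For all integers $1\le\Lambda\le s<q$ and $d,n\ge1$, there are a monotone ranking metric of sensitivity at most $\Lambda$ and a class of $2^d$ rankers with the following property. Under the uniform annotator, every learner, even one that predicts outside the class, has*
$$\mathcal E(\hat f)\ge10^{-5}\min\big\{1,\ \sqrt{Vd/n}\big\}$$
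*for some distribution with $|Y|\le s$.*

With exact labels, empirical risk minimization achieves $O(\sqrt{d/n})$ for every bounded metric. Theorems 3 and 4 therefore identify $V$, up to absolute constants, as the worst-case factor in sample size caused by hiding the cutoff.

## 6 The Standard Metrics

The metric in Lemma 5 is a top-$k$ miss indicator whose weight and value of $k$ depend on $|Y|$. It is designed to be hard. The three ranking metrics of Section 3 behave better.

**Theorem 5.** *Each of $\mathrm{RL}$, $\mathrm{CV}$ and $1-\mathrm{AP}$ has an estimator that is unbiased for all exchangeable annotators and has conditional second moment at most 12, for all $s<q$. Consequently, excess risk at most $102\sqrt{d/n}$ is achievable over any class of at most $2^d$ rankers.*

For these metrics, the joint law of the ties is decisive. With fairness alone they cannot in general be learned consistently. With exchangeability they have the same worst-case rate as exact labels.

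## 7 Conclusion

We have determined the reach of unbiased estimation from unlimited relevance comparisons. Fair ties support exactly the affine ranking metrics. Exchangeable ties support all ranking metrics, at a worst-case sample cost of $\Theta(\Lambda^2\ln(es/\Lambda))$ for finite classes, while Hamming loss remains unlearnable in general. The lower bounds hold for any comparison budget. The upper bounds sort the labels of each instance, and we do not address smaller budgets.

# Supplementary Material

## A Proof of Theorem 1

For the impossibility statements, let the feature space be a single point.

**Two indistinguishable problems.** Let $\mu_1,\mu_2$ be label distributions with the same marginals $\mathbb Ey_j$. Let $P_i$ be the law of the uniform annotator's list under $\mu_i$, and let $P_1^{\mathrm{rev}}$ be the law of a reversed draw from $P_1$. Define problem $i\in\{1,2\}$ as follows.

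- With probability $1/3$, draw $Y\sim\mu_i$ and use the uniform annotator.
- With probability $2/3$, set $Y=\emptyset$ and draw the list from $\frac12(P_{3-i}+P_1^{\mathrm{rev}})$.

By (3), each $o_{jk}$ has the same mean under $P_1$ and $P_2$, and the opposite mean under $P_1^{\mathrm{rev}}$. Both annotators are therefore fair, and both are transitive. In both problems the observed list has law $\frac13(P_1+P_2+P_1^{\mathrm{rev}})$.

**Part (a).** Suppose an unbiased estimator exists, and let $F=L(\pi,\cdot)-L(\pi',\cdot)$. Then $\frac13\mathbb E_{\mu_i}F+\frac23F(\emptyset)$ is determined by the observed law. So $\mathbb E_{\mu_1}F=\mathbb E_{\mu_2}F$ whenever the marginals agree. Every signed measure that annihilates $1,y_1,\dots,y_q$ is a multiple of such a difference $\mu_1-\mu_2$. Hence $F$ lies in the span of these functions.

Conversely, suppose all the differences are affine. Averaging over $\pi'$ shows that $L(\pi,Y)-\bar g_{|Y|}$ is affine. It vanishes at $\emptyset$ and averages to zero over singletons, so it equals $\sum_jc_jy_j$ with $\sum_jc_j=0$. By (3), this is the mean of $\frac1q\sum_j\sum_{k\ne j}c_jo_{jk}$.

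**Part (b).** Suppose that, for every prediction, the excess risks under $\mu_1$ and $\mu_2$ sum to at least $\gamma$. The learner's output has the same law in the two problems above, so its expected excess risk in one of them is at least $\gamma/6$.

For RL and CV, split $[q]$ into halves $A_1,A_2$ of size $t\ge10$. Let $\mu_i$ be uniform on the $t$ singletons in $A_i$ and the set $A_{3-i}$. All marginals equal $1/(t+1)$. Both losses equal $(\pi(j)-1)/(q-1)$ on $\{j\}$, and both satisfy $L(\pi,A_1)+L(\pi,A_2)\ge1$. The two risks of any $\pi$ therefore sum to at least 1. Placing $A_i$ first has $\mu_i$-risk at most $(t/4+1)/(t+1)\le7/22$. We may thus take $\gamma=4/11$.

For AP, let $\mu_i$ be uniform on $\{i\}$ and its complement. All marginals equal $1/2$. If $\pi(i)=r$, the expected AP under $\mu_i$ is
$$\frac12\Big(\frac1r+1-\frac1{q-1}\sum_{t=r+1}^q\frac1t\Big).$$
At least one $i\in\{1,2\}$ has $r\ge2$. Comparing with $r=1$, we may take $\gamma=\frac14-\frac{\ln q}{2(q-1)}>0.17$. In both cases $\gamma/6>1/40$.

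For Hamming loss, compare a uniformly random singleton with the complement of a uniformly random singleton. The uniform annotator produces a uniformly random permutation in both cases. The two risks of any prediction sum to 1, and each Bayes risk is $1/q$. ∎

## B Proof of Lemma 1

Merging two lists that have their relevant labels first gives another such list, because an irrelevant label never beats a relevant one. So the output starts with $Y$.

The sorting procedure commutes with renaming the labels. The joint law of the shuffle and the answers is invariant under permutations that preserve $Y$, so the law of the output is invariant too. These permutations act transitively on the lists that start with $Y$. The comparison count is the usual one for merge sort. ∎

## C Proof of Lemma 2

Since $g(\emptyset)=\bar g_0$, telescoping gives $\sum_{m\le|Y|}\Delta_m=g(Y)-\bar g_{|Y|}$. Thus
$$H-\big(g(Y)-\bar g_{|Y|}\big)=\sum_{m\le|Y|}(D_m-\Delta_m)+\sum_{|Y|<m\le s}D_m.$$

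For $m>|Y|$, condition on $\sigma_1,\dots,\sigma_{m-1}$. This fixes all terms of smaller index and leaves $\sigma_m$ uniform outside $S_{m-1}$. By (4), $D_m$ has conditional mean zero.

For $m\le|Y|$, condition on $\sigma_{m+1},\dots,\sigma_q$. This fixes $S_m$ and all terms of larger index, and leaves $\sigma_m$ uniform in $S_m$. Both $D_m$ and $\Delta_m$ then have conditional mean $h_m(S_m)-\bar h_m$.

The terms on the right are therefore centered and pairwise orthogonal. ∎

## D Proof of Lemma 3

We use a standard bound on the linear part of a function of a random subset. Let $Z$ be a uniform $k$-subset of an $N$-set $W$, where $1\le k\le N$. If $F(Z)$ takes values in an interval of length $\omega$, then
$$\sum_{a\in W}\big(\mathbb E[F\mid a\in Z]-\mathbb EF\big)^2\le\omega^2\,\frac{N-k+1}{4k}. \tag{7}$$

This is trivial for $k=N$. Otherwise, the indicator vector $z$ of $Z$ has covariance matrix $\kappa(I-\mathbf 1\mathbf 1^\top/N)$, where $\kappa=\frac{k(N-k)}{N(N-1)}$. Put
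$$v_a=\operatorname{Cov}(F,z_a)=\frac kN\big(\mathbb E[F\mid a\in Z]-\mathbb EF\big).$$
By Cauchy–Schwarz, $\|v\|^2=\operatorname{Cov}(F,v^\top z)\le\frac\omega2\sqrt\kappa\,\|v\|$. The left side of (7) is therefore at most $\omega^2\frac{N(N-k)}{4k(N-1)}$. Since $N(N-k)\le(N-1)(N-k+1)$, (7) follows.

**Part (i).** Fix $r$ and $T\subseteq S$ of size $r-1$. Let $u(a)=G(T+a)$, and let $\bar u$ be its average over the $q-m+1$ labels outside $S$. Then
$$\frac{q-m}{q-r+1}\big(u(a)-\mathbb E_{b\notin S+a}u(b)\big)=\frac{q-m+1}{q-r+1}\big(u(a)-\bar u\big).$$
This has mean zero, and the coefficient on the right is at most 1.

Apply (7) to $F(Z)=h(T\cup Z)$, with $W=[q]\setminus T$ and $k=m-r+1$. Here $N-k+1=q-m+1$, so
$$\mathbb E_{a\notin S}\big(u(a)-\bar u\big)^2\le\frac1{q-m+1}\sum_{a\notin T}\big(G(T+a)-G(T)\big)^2\le\frac{\omega^2}{4(m-r+1)}.$$
Average over $T$ and sum over $r$. Minkowski's inequality and $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ bound the standard deviation by $\omega\sqrt m$.

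**Part (ii).** Let $\alpha_r$ be the average of $G$ over the $r$-subsets of $U$. Let $\beta_r$ be the average of $G(T+b)$ over the $(r-1)$-subsets $T$ of $U$ and $b\notin U$. Since $G(T)$ is the average of $G(T+c)$ over $c\notin T$,
$$\alpha_{r-1}=\frac{(m-r+1)\alpha_r+(q-m)\beta_r}{q-r+1}.$$
The $r$-th term of $\Phi_h(U-a,a)$ therefore has mean
$$\frac{q-m}{q-r+1}(\alpha_r-\beta_r)=\alpha_r-\alpha_{r-1}.$$
These means sum to $\alpha_m-\alpha_0=h(U)-\bar h$.

For the variance, consider the two parts of the $r$-th term.

- The part $\mathbb E_TG(T+a)$ equals $\mathbb E[G(Z)\mid a\in Z]$ for a uniform $r$-subset $Z$ of $U$. By (7), its variance over $a\in U$ is at most $\omega^2/(4r)$.
- The part $\mathbb E_{T,b}G(T+b)$ equals $\mathbb E[F(Z)\mid a\in Z]$ for a uniform $(m-r+1)$-subset $Z$ of $U$, where $F(Z)=\mathbb E_{b\notin U}G((U\setminus Z)+b)$. Its variance is at most $\omega^2/(4(m-r+1))$.

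The coefficients in (5) are at most 1. Summing the standard deviations gives at most $2\omega\sqrt m$. ∎

## E Proof of Lemma 4

Let $k=2d+1$. If $n<k$, the bound exceeds 1. Otherwise, form $k$ disjoint groups of $n_0=\lfloor n/k\rfloor\ge n/(6d)$ examples. For each $f\in\mathcal F$, take the median of the $k$ group averages of $\tilde L(f(x),o)$. Output the $f$ with the smallest median.

Each group average has mean $R(f)-\mathbb Ec(Y)$. By Chebyshev's inequality, it deviates by more than $t\sqrt{v/n_0}$ with probability at most $t^{-2}$. The median deviates that far only if $d+1$ groups do. For $t\ge4$, this happens for some $f$ with probability at most
$$2^d\,2^k\,t^{-k}\le(4/t)^3.$$
Integrating over $t$, the expected largest deviation is at most $6\sqrt{v/n_0}$. The excess risk is at most twice the largest deviation. ∎

## F Proof of Lemma 5

We will choose probabilities $w_m$ on the sizes $1,\dots,s$, and a function $u(Y)\in[-1,1]$ with average zero at each size. Set
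$$\mu_\theta(Y)=w_{|Y|}\,\frac{1+\theta u(Y)}{\binom q{|Y|}}.$$
For a metric $L(\pi,Y)=g(\pi(Y))$, the risk is $c_0+\theta\Psi(\pi)$, where $\Psi(\pi)=\mathbb E_{\mu_0}[u(Y)L(\pi,Y)]$. The average of $\Psi$ over $\pi$ is $\mathbb E_{\mu_0}[u(Y)\bar g_{|Y|}]=0$. Moreover,
$$P_\theta(\sigma)=\sum_m\frac{\mu_\theta(S_m)}{m!\,(q-m)!}=\frac1{q!}\Big(1+\theta\sum_mw_mu(S_m)\Big).$$
It therefore suffices to find a monotone metric of sensitivity at most $\Lambda$ such that
$$\mathbb E_{\mu_0}[ug]\ge\frac1{576},\qquad \mathbb E\Big(\sum_mw_mu(S_m)\Big)^2\le\frac{128}V. \tag{8}$$
In the rest of this proof, $\sigma$ is a uniformly random permutation.

**Small $s$.** If $s<8$, take $w_1=1$, $B=\{1,\dots,\lfloor q/2\rfloor\}$ and $g(Y)=\mathbb 1[Y\cap B=\emptyset]$. This metric is monotone and has sensitivity 1. On singletons put $u=g/p-1$, where $p=1-|B|/q\in[1/2,2/3]$. Then $\mathbb E_{\mu_0}[ug]=1-p\ge1/3$. The second bound in (8) holds because $|u|\le1$ and $V\le49$.

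**Blocks.** Now let $s\ge8$. Let $\Lambda_0$ be the largest power of two not exceeding $\min\{\Lambda,s/8\}$, and let $N=1+\lfloor\log_2(s/(8\Lambda_0))\rfloor$. Then $\Lambda\le16\Lambda_0$ and $\ln(es/\Lambda)\le1+(N+3)\ln2\le4N$. Hence
$$V\le1024\,N\Lambda_0^2. \tag{9}$$

For each $\ell\in\{1,2,4,\dots,2^{N-1}\}$, put $M=2\Lambda_0\ell$, so that $M\le s/4$. Split the integers in $(M,2M]$ into $\Lambda_0$ consecutive blocks of length $2\ell$. This gives $J=N\Lambda_0$ disjoint blocks in total.

Consider a block $(t,t+2\ell]$. Attach to it the set $B=\{1,\dots,\lfloor q/(4M)\rfloor\}$, and let $p_m=\Pr(S_m\cap B=\emptyset)$. Since $1/(8M)\le|B|/q\le1/(4M)$, we have
$$0\le p_{m-1}-p_m\le\frac1{4M},\qquad \frac12\le p_m\le e^{-1/8}\le\frac89\quad\text{for }M\le m\le2M. \tag{10}$$
Define $\varphi(t+j)=\min\{j,\ell+1-j\}/(8\ell)$ for $1\le j\le\ell$, and $\varphi=0$ on the second half of the block. For $|Y|=m$ in the block, put
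$$w_m=\frac1{2\ell J},\qquad g(Y)=\varphi(m)\,\mathbb 1[Y\cap B=\emptyset],\qquad u(Y)=\pm\Big(\frac{\mathbb 1[Y\cap B=\emptyset]}{p_m}-1\Big).$$
The sign is positive on the first half of the block and negative on the second. Outside the blocks, set $w$, $\varphi$, $g$ and $u$ to zero. By (10), $|u|\le1$, and $u$ has average zero at each size. The metric is monotone because $B$ is an initial segment.

**Sensitivity.** Note that $\varphi$ vanishes at the last integer of every block and at the integer just before it. For $|Y|=m$ in a block, it follows that
$$|g(Y)-g(Y-a)|\le|\varphi(m)-\varphi(m-1)|+\varphi(m-1)\,\mathbb 1[Y\cap B=\{a\}].$$
Summing over $a\in Y$ gives at most $m/(8\ell)+1/8\le\Lambda_0/2+1/8\le\Lambda$. For $m$ outside the blocks, both $g(Y)$ and $g(Y-a)$ vanish.

**The first bound in (8).** At size $m$, the average of $ug$ is $\varphi(m)(1-p_m)\ge\varphi(m)/9$. Since $\sum_{j\le\ell}\min\{j,\ell+1-j\}\ge\ell^2/4$, the average of $\varphi$ over each block is at least $1/64$. Thus $\mathbb E_{\mu_0}[ug]\ge1/576$.

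**The second bound in (8).** For a fixed block, $Z_m=\mathbb 1[S_m\cap B=\emptyset]/p_m$, $m\le2M$, is a martingale as the entries of $\sigma$ are revealed in order. The block's contribution to $\sum_mw_mu(S_m)$ is
$$X=\frac1{2\ell J}\sum_{j=1}^{\ell}\big(Z_{t+j}-Z_{t+\ell+j}\big).$$
This depends only on the first $t+2\ell$ entries and has mean zero given the first $t$. The contributions of different blocks are therefore orthogonal, even when their sets $B$ differ.

For $m$ in the first half of the block, (10) gives
$$\mathbb E(Z_{m+\ell}-Z_m)^2=\frac1{p_{m+\ell}}-\frac1{p_m}\le4\cdot\frac{\ell}{4M}=\frac1{2\Lambda_0}.$$
By Minkowski's inequality, $\mathbb EX^2\le1/(8J^2\Lambda_0)$. Summing over the $J$ blocks gives $1/(8N\Lambda_0^2)$, which is at most $128/V$ by (9). ∎

## G Proof of Theorem 4

Use the metric of Lemma 5, and let $x$ be uniform on $[d]$. Put
$$\theta=\min\Big\{1,\ \frac1{32}\sqrt{Vd/n}\Big\}.$$
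For $\xi\in\{\pm1\}^d$, let $Y$ have law $\mu_{\theta\xi_x}$ given $x$. Fix a minimizer and a maximizer of $\Psi$, and let $\mathcal F$ consist of the $2^d$ maps from $[d]$ to these two permutations. This class contains a Bayes ranker for every $\xi$.

Fix $x$. Compare the law of the sample under $\xi$ with the law obtained by replacing $\mu_{\theta\xi_x}$ by $\mu_0$. Since Kullback–Leibler divergence is at most $\chi^2$-divergence, their divergence is at most $128n\theta^2/(Vd)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So flipping $\xi_x$ changes the law of the sample by at most $1/2$ in total variation.

For any predicted permutation, the conditional excess risks at $x$ under the two signs are nonnegative and sum to $\theta(\max\Psi-\min\Psi)\ge\theta/576$. Integrating against the minimum of the two sample laws, their expectations sum to at least $\theta/1152$. Averaging over $x$ and $\xi$ shows that some $\xi$ has
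$$\mathcal E(\hat f)\ge\frac{\theta}{2304}\ge10^{-5}\min\big\{1,\sqrt{Vd/n}\big\}.\qquad∎$$

## H Proof of Theorem 5

Obtain $\sigma$ from Lemma 1, and rename the labels so that $\pi(j)=j$. If $Y=\emptyset$, the renamed list is uniform, so the mean of each estimator below does not depend on $\pi$. Assume therefore that $Y\ne\emptyset$.

**Ranking loss.** Let $m=|Y|$. The number of misordered pairs is $\sum_{j\in Y}j-m(m+1)/2$. It follows that
$$\mathbb E_{j\in Y}\,j-\mathbb E_{k\notin Y}\,k=q\,(\mathrm{RL}-1/2).$$
So $(\sigma_1-\sigma_q)/q$ is unbiased and bounded by 1.

**Average precision.** Let $e_{ik}=1$ if $i$ precedes $k$ in $\sigma$, and $e_{ik}=-1$ otherwise. Put $J=\sigma_1$ and
$$H_1=\frac1J\Big(1+\frac1{q-1}\sum_{i<J<k}e_{ik}\Big),\qquad H_2=\frac1{q-1}\Big(\frac1J-\frac1q\sum_j\sum_{k\ne j}\frac{e_{jk}}j\Big).$$
The label $J$ is uniform in $Y$, so $\mathrm{AP}=\mathbb E\big[(1+\sum_{i<J}y_i)/J\big]$. Given $J$, the mean of $e_{ik}$ is $y_i-y_k$ for $i,k\ne J$. With $m=|Y|$ and $\beta=(m-1)/(q-1)$,
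$$\frac1{q-1}\sum_{i<J<k}(y_i-y_k)=\frac1{q-1}\sum_{i<J}\sum_{k\ne J}(y_i-y_k)=\sum_{i<J}y_i-(J-1)\beta.$$
Hence $\mathbb EH_1=\mathrm{AP}-\beta+\beta\,\mathbb E[1/J]$. Since $\sum_jy_j/j=m\,\mathbb E[1/J]$,
$$\mathbb EH_2=-\beta\,\mathbb E[1/J]+\frac m{q(q-1)}\sum_{j=1}^q\frac1j.$$
Thus $-(H_1+H_2)$ is unbiased for $1-\mathrm{AP}$, with an offset depending only on $m$. Its square is at most 9, because $|H_1|\le1$ and $|H_2|\le2$.

**Coverage.** Coverage is the average of $g(Y)=\mathbb 1[Y\cap B\ne\emptyset]$ over the sets $B=\{t,\dots,q\}$, $2\le t\le q$. By convexity, it suffices to treat one $B$. We apply Lemma 2 with a solution of (4) tailored to $g$.

Let $K_m=|S_m\cap B|$, so that $h_m(S_m)=\mathbb 1[K_m=1]/m$. Under a uniformly random permutation, define
$$p_m(k)=\Pr(K_m=k),\qquad C_m(k)=\operatorname{Cov}\big(\mathbb 1[K_m=1],\ \mathbb 1[K_m>k]\big).$$
We claim that, for $k\ge0$,
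$$|C_m(k)|\le\min\{p_m(k),\,p_m(k+1)\}. \tag{11}$$
For $k=0$, $C_m(0)=p_m(0)p_m(1)$. For $k\ge1$, $|C_m(k)|=p_m(1)\Pr(K_m>k)$. The hypergeometric law is log-concave, so $p_m(1)p_m(j+i)\le p_m(j)p_m(1+i)$ for $j\ge1$ and $i\ge0$. Summing over $i$ gives $p_m(1)\Pr(K_m\ge j)\le p_m(j)$. Taking $j=k$ and $j=k+1$ proves (11).

With $k=K_{m-1}$, define
$$D_m=\begin{cases}\dfrac{C_m(k)}{(k+1)\,p_m(k+1)}&\text{if }\sigma_m\in B,\\[3mm]-\dfrac{C_m(k)}{(m-k)\,p_m(k)}&\text{if }\sigma_m\notin B.\end{cases}$$
Under a uniformly random permutation, the events $\{K_{m-1}=k,\ \sigma_m\in B\}$ and $\{K_{m-1}=k,\ \sigma_m\notin B\}$ have probabilities $(k+1)p_m(k+1)/m$ and $(m-k)p_m(k)/m$. If either is zero, then $C_m(k)=0$ by (11). Therefore $\mathbb E[D_m\mid K_{m-1}]=0$. Using $C_m(-1)=C_m(m)=0$, we also get
$$\mathbb E\big[D_m\mathbb 1[K_m=k]\big]=\frac{C_m(k-1)-C_m(k)}m=p_m(k)\,\frac{\mathbb 1[k=1]-p_m(1)}m.$$
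The averages in (4) depend on a set only through the size of its intersection with $B$, so these two identities verify (4).

By (11), $|D_m|\le1/i$ when $\sigma_m$ is the $i$-th element of $B$ in the list. The same holds when it is the $i$-th element outside $B$. Thus $\sum_mD_m^2\le2\sum_ii^{-2}<3.3$ for every list.

Finally, $\Delta_m$ is the indicator that the first element of $B$ occurs at position $m$, minus the probability of that event under a uniformly random permutation. Hence $\sum_m\Delta_m^2\le2$ for every list. Lemma 2 bounds the variance by $(\sqrt{3.3}+\sqrt2)^2<11$, and the mean has absolute value at most 1. The second moment is therefore at most 12.

Lemma 4 with $v=12$ gives the excess risk bound. ∎
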